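# What the Gaps of the Optimal Arms Can Save: Tight Bounds for PAC Exploration of Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC combinatorial pure exploration for maximum weight matching in the complete graph on $2d$ vertices. The `CSALE` algorithm of Ben-David and Sabato saves samples when the arms of the optimal solution have large gaps. We determine how much any algorithm can save in terms of these gaps. If they are at least $\Delta_1\le\dots\le\Delta_d$, then at high confidence the worst-case sample complexity is
$$\widetilde\Theta\Big(\sum_{k=1}^d\frac{k}{\max\{\Delta_k,\epsilon\}\,\max\{\Delta_k,\epsilon/k\}}\cdot\log\frac1\delta\Big).$$
For equal gaps above $\epsilon$, the guarantee of `CSALE` can therefore be improved by a factor of $d^2$, up to logarithms, and by no more. Gaps far below $\epsilon$ also reduce the sample complexity. All but a factor of $\sqrt d$ of the improvement is obtained with $O(d\log(d/\epsilon))$ oracle calls. Tightness rests on a new decomposition theorem for unions of perfect matchings in non-bipartite graphs.

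## 1 Introduction

In combinatorial pure exploration (CPE), a learner samples $n$ arms with unknown mean rewards, and must then choose a feasible set of arms with a large total reward. In the $(\epsilon,\delta)$-PAC version, the choice must be within $\epsilon$ of the optimum with probability at least $1-\delta$. A basic example is dividing $2d$ players into pairs, where the quality of a pair is measured by noisy trials. The arms are the $n=\Theta(d^2)$ edges of a complete graph, and the feasible sets are its matchings.

Ben-David and Sabato (2022) use this example for their algorithm `CSALE`, which calls an optimization oracle only $O(d\log d)$ times. Their guarantee has an unusual form: it depends on the rewards only through the gaps of the $d$ *optimal* arms. This raises the question of the best possible guarantee of this form.

In this work, we answer the question for matchings. We prove a lower bound for every list of gaps, which holds regardless of computational cost. We then show that it is attained, up to logarithmic factors, whenever $\delta\le e^{-d}$. The table gives the coefficient of $\log(1/\delta)$ when all $d$ gaps equal $\Delta$, with logarithms omitted.

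| | $\Delta\ge\epsilon$ | $\epsilon/d\le\Delta\le\epsilon$ | $\Delta\le\epsilon/d$ |
|---|---|---|---|
| `CSALE`, `CLUCB-PAC` | $d^4/\Delta^2$ | $d^4/\epsilon^2$ | $d^4/\epsilon^2$ |
| Uniform sampling with confidence bounds on sums | $d^3/\Delta^2$ | $d^3/\epsilon^2$ | $d^3/\epsilon^2$ |
| **This work: lower and upper bound** | $d^2/\Delta^2$ | $d^2/(\epsilon\Delta)$ | $d^3/\epsilon^2$ |

The first column says that identifying the best matching has nearly the same worst-case rate, $n/\Delta^2$, as identifying the best single edge. The second shows an intermediate regime, in which gaps too small for `CSALE` to use still save samples.

The main difficulty is to rule out instances harder than the ones we construct. A competing matching can differ from the optimum in $d$ edges while losing only $\Delta$, and each of these edges then needs an accurate estimate. We show that such competitors cannot be spread over many edges. If they were, they could be recombined into many more matchings with the same total loss, and one of those would lose less than $\Delta$.

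## 2 Related Work

Chen et al. (2014) introduced CPE and the algorithm `CLUCB-PAC`, whose stopping test we use. We take successive acceptance and structural elimination from Ben-David and Sabato (2022). They ask whether the savings of Chen et al. (2017) and Cao and Krishnamurthy (2019) can be obtained by a computationally light PAC algorithm. Those two works bound the error of sums of arms rather than of each arm, an idea that we also use. Kim et al. (2025) reduce oracle calls in regret minimization.

For exact identification, Chen et al. (2017), Katz-Samuels et al. (2020) and Tzeng et al. (2023) attain, or nearly attain, the instance-optimal coefficient of $\log(1/\delta)$. Degenne and Koolen (2019) characterize this coefficient when several answers are correct. It is the value of an optimization problem that depends on all $n$ means. To our knowledge, its worst case for matchings with given gaps has not been determined. Substituting the uniform allocation gives the second row of the table.

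The closest combinatorial result is due to Huang et al. (2013). By repeatedly removing short cycles, they show that an Eulerian digraph with $q$ vertices and $m$ arcs has $\Omega(m^2/q^2)$ arc-disjoint cycles. Directed cycles correspond to alternating cycles in bipartite graphs. In general graphs, removing an alternating cycle can violate an odd-set constraint (see Svensson and Tarnawski, 2017), and a short closed alternating walk need not contain an alternating cycle. We handle the first obstacle by contracting tight cuts, as in Schrijver's (1983) proof of Edmonds' theorem. We handle the second by random sampling and a theorem of Kotzig.

## 3 Setting and Notation

Let $d\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. The arms are the $n=d(2d-1)$ edges of $K_{2d}$. Each pull of $e$ returns an independent reward in $[0,1]$ with mean $\mu_e$. For a vector $x$ and an edge set $S$, write $x(S)=\sum_{e\in S}x_e$. Symmetric difference is denoted $\oplus$, and $\ell:=\lceil\log_2(4d)\rceil$. The notations $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $d/\epsilon$, and no dependence on $\delta$.

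The decision class is the set of perfect matchings. Fix an optimal one, $M^*$, and let $\mathrm{loss}(M):=\mu(M^*)-\mu(M)$. An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it stops almost surely and returns a matching with loss at most $\epsilon$ with probability at least $1-\delta$. The oracle $\mathsf{COracle}(w,A,B)$ returns a perfect matching of maximum $w$-weight among those that contain $A$ and avoid $B$.

The *gap* of $e\in M^*$ is $\Delta(e):=\min_{M\not\ni e}\mathrm{loss}(M)$. Number the edges of $M^*$ as $e_1,\dots,e_d$ so that their gaps satisfy $\Delta_1\le\dots\le\Delta_d$. Every other perfect matching omits at least two edges of $M^*$, so $\Delta_1=\Delta_2$. Re-pairing the endpoints of two edges shows that $\Delta_d\le2$. For a nondecreasing list $\gamma$, define
$$h_k(\gamma):=\frac{k}{\max\{\gamma_k,\epsilon\}\max\{\gamma_k,\epsilon/k\}},\qquad H(\gamma):=\sum_{k=1}^d h_k(\gamma).$$
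We omit the argument when it is the list of true gaps. Each $h_k$ is nonincreasing in $\gamma_k$, and
$$h_j(\gamma)\le4h_k(\gamma)\quad\text{for }k\le j\le2k.\tag{1}$$

Our results also hold if imperfect matchings are allowed. Any matching extends to a perfect one without losing reward. Allowing more solutions can only decrease the gaps, and in our lower bound instances every imperfect matching has loss at least $1/2$.

## 4 The `SASS` Algorithm

We now present `SASS` (Successive Acceptance with Sparse Sampling). It works in rounds with a decreasing accuracy $\theta$, and accepts edges with a large empirical gap at the end of each round. Within a round, it concentrates its pulls on the edges where the empirically best matching differs from its strongest challenger.

The *light* version adds one step. It records some endpoints of these edges, and also samples the edges between recorded vertices. Without this step we call the algorithm *basic*.

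Set
$$T:=2\lceil\log_2(64d/\epsilon)\rceil,\quad A:=\ln(2n(T+1)),\quad L:=\lceil1+A+T+\ln(1/\delta)\rceil.$$
An edge is at *level* $t\in\{0,\dots,T\}$ if it has been pulled $N_t:=2^tL$ times. Its *bonus* in round $\theta$ is then
$$b_e:=\sqrt{A/N_t}+L/(\theta N_t).$$
The empirical means are denoted $\hat\mu$. An edge is *active* if it shares no vertex with the set $\mathrm{Acc}$ of accepted edges.

**Algorithm 1: `SASS`**

1. Pull every edge $N_0$ times. Set $\theta\leftarrow1$, $\mathrm{Acc}\leftarrow\emptyset$, and $W_t\leftarrow\emptyset$ for all $t<T$.
2. Let $\hat M\leftarrow\mathsf{COracle}(\hat\mu,\mathrm{Acc},\emptyset)$. Set $w_e\leftarrow\hat\mu_e-2b_e$ on $\hat M$ and $w_e\leftarrow\hat\mu_e+2b_e$ elsewhere. Let $\widetilde M\leftarrow\mathsf{COracle}(w,\mathrm{Acc},\emptyset)$ and $S\leftarrow\hat M\oplus\widetilde M$.
3. If $w(\widetilde M)-w(\hat M)>\theta$, perform the following *refinement* and go to line 2.
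   - (a) Choose $t<T$ so that the set $J$ of level-$t$ edges of $S$ has maximal $b(J)$. Raise all of $J$ to level $t+1$.
   - (b) *Light version only.* Add the endpoints of a uniformly random edge of $J$ to $W_t$. Raise every active edge inside $W_t$ that is below level $t+1$ to that level.
4. If $\theta\le\epsilon/2$, return $\hat M$.
5. For each $e\in\hat M\setminus\mathrm{Acc}$, let $\hat\Delta(e)\leftarrow\hat\mu(\hat M)-\hat\mu(\mathsf{COracle}(\hat\mu,\mathrm{Acc},\{e\}))$, or $\infty$ if no such matching exists. Then add all edges with $\hat\Delta(e)>3\theta$ to $\mathrm{Acc}$, halve $\theta$, and go to line 2.

**Number of oracle calls.** We always have $\theta>\epsilon/4$. Hence there are at most $T$ rounds, and the bonus at level $T$ is at most $\theta/(8d)$. In a refinement, $\theta<w(\widetilde M)-w(\hat M)\le2b(S)$. Since $|S|\le2d$, edges at level $T$ contribute at most half of $b(S)$, and so
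$$b(J)\ge b(S)/(2T)>0.\tag{2}$$
Every refinement thus raises some edge, and there are at most $nT$ refinements.

In the light version, between refinements, all active edges inside $W_t$ are above level $t$. The edges of $J$ are active, so line 3(b) always enlarges $W_t$. There are then at most $2dT$ refinements.

Line 5 makes at most $d$ calls per round. In total, the basic version makes $O(n\log(d/\epsilon))$ oracle calls, and the light version makes $O(d\log(d/\epsilon))$.

## 5 Analysis

Let $\mathcal E$ be the event that, throughout the run, every edge set $S$ satisfies
$$\sum_{e\in S}|\hat\mu_e-\mu_e|\le b(S)+\theta.\tag{3}$$
Appendix A shows that $\mathcal E$ has probability at least $1-2^{-T}\delta$, and proves the following.

**Theorem 5.1.** *Both versions of `SASS` are $(\epsilon,\delta)$-PAC.*

The next two theorems are our main results.

**Theorem 5.2 (lower bound).** *Let $\epsilon\le1/6$, $\delta\le1/3$ and $0\le\gamma_1=\gamma_2\le\dots\le\gamma_d\le1/6$. There is an instance with Bernoulli rewards and $\Delta_k\ge\gamma_k$ for all $k$, on which every $(\epsilon,\delta)$-PAC algorithm makes at least*
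$$10^{-5}\,H(\gamma)\,\ln\frac1{2.4\delta}$$
*pulls in expectation.*

**Theorem 5.3 (upper bound).** *On every instance, the expected number of pulls of `SASS` is*
$$\widetilde O\Big(\sum_{k=1}^dh_k\big(k+\log\tfrac1\delta\big)\Big)\ \text{ (basic)},\qquad\widetilde O\Big(\sum_{k=1}^dh_k\big(k+\sqrt k\log\tfrac1\delta\big)\Big)\ \text{ (light)}.$$

For $\delta\le e^{-d}$, and $\epsilon,\gamma$ as in Theorem 5.2, the two theorems match: the optimal worst-case cost over instances with gaps at least $\gamma$ is $\widetilde\Theta(H(\gamma)\log(1/\delta))$. The algorithm does not need to know $\gamma$.

For comparison with `CSALE`, give the edges of $M^*$ the deterministic reward $1/2$, and all others $(1-\Delta)/2$. Every gap is $\Delta$. `CSALE` neither accepts an edge nor stops until its per-arm accuracy reaches $\max\{\Delta,\epsilon\}/d$. It therefore makes $\Omega(d^4\log(1/\delta)/\max\{\Delta,\epsilon\}^2)$ pulls. On every instance with these gaps and for every $\delta\le1/3$, the light version improves on this by a factor of at least $d$, up to logarithms.

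Our lower bounds use the following consequence of Kaufmann et al. (2016, Lemma 1). Suppose that an event determined by the output has probability at most $\delta\le1/3$ under Bernoulli means $\mu$, and at least $1-\delta$ under $\mu'$. Then
$$\sum_e\mathbb E_\mu[\text{pulls of }e]\cdot\mathrm{kl}(\mu_e,\mu'_e)\ge\ln\frac1{2.4\delta}.\tag{4}$$
We first use it to show that some logarithmic factor in Theorem 5.3 is necessary.

**Example 5.4.** Let $\epsilon<\Delta\le1/12$. For $i\in\mathbb Z_d$, give $u_iv_i$ mean $1/2$. For $1\le j<d$, give $v_iu_{i+j}$ mean $1/2-j\Delta/d$, and call $j$ its span. All other means are zero. Along an alternating cycle with no zero-mean edge, the spans sum to a positive multiple of $d$. Thus $M^*=\{u_iv_i\}$ has all gaps at least $\Delta$, and $H=O(d^2/\Delta^2)$.

Fix $j\le d/2$ and $0\le s<j$, and let $r=\lfloor d/j\rfloor$. Take the $r$ edges of span $j$ at $v_s,v_{s+j},\dots,v_{s+(r-1)j}$. They lie on an alternating cycle of loss $\Delta$, which uses at most one other edge outside $M^*$. Increasing their means by $3\Delta/r$ turns $M^*$ from the only correct answer into an incorrect one. By (4), they receive $\Omega(r^2\Delta^{-2}\log(1/\delta))$ pulls. These edge sets are disjoint for different $(j,s)$, so the total is $\Omega(d^2\Delta^{-2}\log d\cdot\log(1/\delta))$. ∎

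**Proof of Theorem 5.2.** Give the edges $e_1,\dots,e_d$ of a perfect matching $M^*$ mean $1/2$. We build one block for each $k=2,4,8,\ldots\le d$. It uses the index set $I_2=\{1,2\}$ if $k=2$, and $I_k=\{k/2+1,\dots,k\}$ otherwise. For this block, set
$$x=\max\{\gamma_k,\epsilon\},\quad y=\max\{\gamma_k,\epsilon/k\},\quad D=\max\{1,\lfloor x/(4y)\rfloor\},\quad g=\lfloor|I_k|/D\rfloor,\quad\xi=\frac{3x}{gD}.$$
Since $1\le x/y\le k$, we have $x/(8y)\le D\le x/y$ and $D\le|I_k|/2$. Hence $g\ge2$, $gD\ge k/4$ and $\xi\le1/4$.

Arrange $gD$ of the block's edges in $g$ layers, and write them as $u_{i,j}v_{i,j}$ for $i\in\mathbb Z_g$, $j\in\mathbb Z_D$. Every edge $v_{i,j}u_{i+1,j'}$ is a *link*, and has mean $1/2-\xi$. Edges that are neither in $M^*$ nor links of some block have mean zero.

We first check the gaps. We have $\mathrm{loss}(M)=\sum_{e\in M}(1/2-\mu_e)$, and all terms are nonnegative. An alternating cycle with a zero-mean edge loses at least $1/2$. Any other alternating cycle stays in one block and visits all its layers, so it loses at least $g\xi=3x/D\ge\gamma_k$. Thus $\Delta(e_i)\ge\gamma_i$ for all $i$, and the same holds for the sorted gaps.

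Now fix a block. Its links are partitioned into the $D$ sets
$$P_s=\{v_{i,j}u_{i+1,j+s}:i\in\mathbb Z_g,\ j\in\mathbb Z_D\},\qquad s\in\mathbb Z_D.$$
Consider the event that the output contains more than half of $P_s$. Such an output has loss above $3x/2>\epsilon$, so the event has probability at most $\delta$.

Let $\mu'$ be obtained by changing the means on $P_s$ to $1/2+\xi$. Under $\mu'$, completing $P_s$ with edges of $M^*$ gives reward $d/2+3x$. A matching with at most half of $P_s$ has reward at most $d/2+3x/2$. The event therefore has probability at least $1-\delta$ under $\mu'$.

We have $\mathrm{kl}(1/2-\xi,1/2+\xi)\le16\xi^2$. Applying (4) for each $s$, the expected number of pulls in the block is at least $\ln(1/(2.4\delta))$ times
$$\frac{D}{16\xi^2}=\frac{D(gD)^2}{144x^2}\ge\frac{k^2}{18432\,xy}=\frac{k\,h_k(\gamma)}{18432}.$$
Finally, (1) and $h_1(\gamma)\le h_2(\gamma)$ give $H(\gamma)\le5\sum_{k=2,4,\dots}k\,h_k(\gamma)$. Summing over the blocks completes the proof. ∎

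The upper bound needs two lemmas. The first is proved in Appendix A.

**Lemma 5.5.** *Assume $\mathcal E$. Then $\mathrm{Acc}\subseteq M^*$ throughout the run. During round $\theta$, every edge of $M^*\setminus\mathrm{Acc}$ has gap at most $15\theta$, and every refinement satisfies*
$$\mathrm{loss}(\hat M)+\mathrm{loss}(\widetilde M)+2\theta\le15\,b(S).$$

The second says that matchings with a small total loss cover few edges. Give the endpoints of $e_i$ *rank* $i$, and give each edge the larger rank of its endpoints. For $k=1,2,4,\ldots\le d$, the *class* $C_k$ consists of the edges with rank in $[k,2k)$. There are at most $\ell$ classes, and $C_k$ lies on fewer than $4k$ vertices.

**Lemma 5.6.** *Let $M_1,\dots,M_s$ be perfect matchings, let $\theta>0$, and let $F\subseteq C_k\cap\bigcup_i(M_i\oplus M^*)$. Then*
$$|F|^2\max\{\Delta_k,\theta/k\}=O\Big(\ell^2k^2\sum_{i=1}^s(\mathrm{loss}(M_i)+\theta)\Big).$$

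**Proof.** Assume $F\ne\emptyset$, and let $R=\sum_i\mathrm{loss}(M_i)$. We have $|F|\le8k^2$ and $|F|\le k+2ks\le3ks$, so $|F|^2\theta/k\le24k^2s\theta$.

It remains to bound $|F|^2\Delta_k$. If $M\oplus M^*$ meets $C_k$, then $M$ omits some $e_i$ with $i\ge k$, so $\mathrm{loss}(M)\ge\Delta_k$. In particular $R\ge\Delta_k$, which gives $|F\cap M^*|^2\Delta_k\le k^2R$.

Let $F'=F\setminus M^*$ and $z=\sum_i\mathbf 1_{M_i\setminus M^*}$. By Theorem 6.1 below, $z=\sum_M\lambda_M\mathbf 1_{M\setminus M^*}$ for some $\lambda\ge0$ that puts weight at least $|F'|^2/(50\ell^2(4k)^2)$ on perfect matchings meeting $F'$.

For an edge $e$ whose endpoints have ranks $i$ and $j$, let $c_e=(\mu_{e_i}+\mu_{e_j})/2-\mu_e$. Then $\mathrm{loss}(M)=c(M\setminus M^*)$, so the total loss depends only on $z$. All losses are nonnegative, and therefore
$$R=\sum_M\lambda_M\,\mathrm{loss}(M)\ge\frac{\Delta_k|F'|^2}{800\,\ell^2k^2}.\qquad∎$$

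**Proof of Theorem 5.3.** Line 1 costs $nL$ pulls. A run never exceeds $2^TnL$ pulls, so the complement of $\mathcal E$ contributes at most $nL$ to the expectation. Since $h_k\ge k/4$, we have $n\le16H$, and both terms are within the claimed bounds. It remains to count the pulls made by refinements under $\mathcal E$.

A refinement has *type* $(\theta,t,k)$ if it occurs in round $\theta$, selects level $t$, and $C_k$ is the first class that maximizes $|J\cap C_k|$. There are at most $T^2\ell$ types. If a type occurs under $\mathcal E$, then $C_k$ contains an active edge, so some $e_i$ with $i\ge k$ has not been accepted. By Lemma 5.5, we only need to consider types with $\Delta_k\le15\theta$.

Fix such a type. Let $N=N_t$, let $\beta$ be the bonus at level $t$ in round $\theta$, and define
$$\Gamma:=\frac{k^2}{\theta\max\{\Delta_k,\theta/k\}}.$$
From $\theta\ge\max\{\Delta_k/15,\epsilon/4\}$ and (1), we obtain
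$$\frac{k^2}{15\theta^2}\le\Gamma\le60\,k\,h_k\le480\sum_{k/2<j\le k}h_j.\tag{5}$$

Suppose that there are $s$ refinements of this type. Their sets $J\cap C_k$ are disjoint, because each edge leaves level $t$ only once. Let $m$ be the size of their union. Let $B$ be the sum of $\mathrm{loss}(\hat M)+\mathrm{loss}(\widetilde M)+2\theta$ over these refinements. Lemma 5.5, (2) and $|J\cap C_k|\ge|J|/\ell$ give
$$2\theta s\le B\le30\,T\ell\beta m.$$
Lemma 5.6, applied to the $2s$ matchings, gives $m^2=\widetilde O(\theta\Gamma B)$. Combining the two bounds, and noting that two matchings have at most $4k$ edges in $C_k$, we get
$$m=\widetilde O(\beta\theta\Gamma),\qquad s=\widetilde O(\beta^2\Gamma),\qquad m\le4ks.\tag{6}$$
By the definition of the bonus, at least one of the following holds:
$$\text{(I)}\ \ \beta\le2L/(\theta N),\qquad\qquad\text{(II)}\ \ \beta^2\le4A/N.$$

*Cost of line 3(a).* The refinements of this type make at most $\ell mN$ pulls in this line. In case (I), the first bound in (6) shows that this is $\widetilde O(L\Gamma)$. In case (II), the other two show that it is $\widetilde O(k\Gamma)$. Now sum over types, using (5) and $L=\ln(1/\delta)+O(\log(d/\epsilon))$. This proves the bound for the basic version.

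*Cost of line 3(b).* At level $t$, this line costs at most $|W_t|^2N_t$ in total, where $W_t$ is taken at the end of the run. Each refinement adds at most two vertices to $W_t$. By the Cauchy–Schwarz inequality, it suffices to bound $N\,\mathbb E[s^2\mathbf 1_{\mathcal E}]$ for each type.

The type of a refinement is determined before its random edge is drawn. Given the past, this edge lies in $C_k$ with probability at least $1/\ell$. In that case a new vertex of rank below $2k$ enters $W_t$, which can happen fewer than $4k$ times. Hence $s$ is stochastically dominated by a sum of $4k$ geometric variables of mean $\ell$, and $\mathbb E[s^2]=O(k^2\ell^2)$. Together with (6),
$$\mathbb E[s^2\mathbf 1_{\mathcal E}]=\widetilde O\big(\min\{k^2,\beta^4\Gamma^2\}\big).$$
In case (II), bound the minimum by $k\beta^2\Gamma$, which gives a cost of $\widetilde O(k\Gamma)$. In case (I), bound it by $k^{3/2}\beta\sqrt\Gamma$. The cost is then $\widetilde O(k^{3/2}\sqrt\Gamma L/\theta)$, which is $\widetilde O(\sqrt k\,L\Gamma)$ by the first inequality in (5). Summing over types completes the proof. ∎

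## 6 Decomposing Unions of Perfect Matchings

Let $G$ be a loopless multigraph on at most $2d$ vertices, with a perfect matching $M^*$. A *flow* is a vector on the edges outside $M^*$ of the form
$$z=\sum_{M\ne M^*}\lambda_M\mathbf 1_{M\setminus M^*},$$
where $M$ ranges over perfect matchings and $\lambda\ge0$. We call $\lambda$ a *representation* of $z$. For a set $F$ of edges outside $M^*$, let $\nu(z,F)$ be the maximum of $\sum_{M\cap F\ne\emptyset}\lambda_M$ over all representations.

**Theorem 6.1.** *Suppose that $F$ has no parallel edges and lies on $q$ vertices. If $z$ is a flow with $z_e\ge1$ for all $e\in F$, then*
$$\nu(z,F)\ge\frac{|F|^2}{50\,\ell^2q^2}.$$

We use two classical theorems (see Lovász and Plummer, 1986). Write $\partial X$ for the set of edges leaving a vertex set $X$.

- **Edmonds' theorem.** The convex hull of the perfect matchings consists of the vectors $x\ge0$ with $x(\partial v)=1$ for all vertices $v$ and $x(\partial X)\ge1$ for all odd sets $X$.
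- **Kotzig's theorem.** A nonempty graph with a unique perfect matching has a bridge that belongs to this matching.

A vector $z\ge0$ is a flow if and only if both of the following hold:

- (F1) $z(\partial u)=z(\partial v)$ for every $uv\in M^*$.
- (F2) $z(\partial X)\ge z(\partial u)$ whenever $uv$ is the only edge of $M^*$ in $\partial X$.

Indeed, each $\mathbf 1_{M\setminus M^*}$ satisfies both conditions. Conversely, put $x=\sigma z$ outside $M^*$ and $x_{uv}=1-\sigma z(\partial u)$ on $M^*$. For small $\sigma>0$ this satisfies Edmonds' constraints, since at least three edges of $M^*$ leave any odd set not covered by (F2).

Call $X$ *tight* if it satisfies (F2) with equality, and both $X$ and its complement have more than one vertex. The complement of a tight set is tight. In any representation, every matching of positive weight has exactly one edge leaving a tight set.

**Lemma 6.2.** *Contract a tight set $X$ to a vertex, deleting the edges inside it. Let $z'$ and $F'$ be the restrictions of $z$ and $F$ to the remaining edges. Then $z'$ is a flow, and $\nu(z',F')\le\nu(z,F)$.*

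**Proof.** A representation $\lambda$ of $z$ restricts to one of $z'$. Now let $\lambda'$ be any representation of $z'$. Add weight on $M^*$ to both, so that their total weights are equal. For each $e\in\partial X$, they then put equal weight on the matchings containing $e$. Couple these matchings, and in each pair take the part inside $X$ from $\lambda$ and the rest from $\lambda'$. The resulting perfect matchings represent $z$. Each of them meets $F$ if its $\lambda'$ part meets $F'$. ∎

Contraction creates parallel edges, so we keep track of the original endpoints. Fix a real number $D\ge1$, and let $\alpha:=1/(2\ell^2)$. A *configuration* consists of $G,M^*,z,F$ as above, together with a set $U$ of *terminals*, such that:

- $D<|U|\le2d$.
- Each terminal is placed at a vertex, and each vertex holds at most $D$ terminals.
- The edges of $F$ are labelled by distinct pairs of terminals. Each edge joins the vertices of the two terminals in its label.

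A pair of terminals has *weight* $1$ if they share a vertex, $\min\{z_e,1\}$ if the pair labels an edge $e$, and $0$ otherwise. The *degree* of a terminal is the total weight of the pairs containing it. Let $\omega(U)$ be the total weight of all pairs in $U$.

**Lemma 6.3.** *Suppose that every terminal has degree above $4D$, and that $\nu(z,F)<\alpha D^2$. Then there is an $M^*$-alternating cycle that has at most $|U|/(\alpha D)$ edges in $F$, and whose edges outside $M^*$ all have $z_e>0$.*

**Proof.** Let $F_u$ be the set of edges whose label contains $u$. Call two terminals *neighbors* if they label an edge with $z_e>0$. Terminals at the same vertex contribute less than $D$ to a degree. Hence each $u$ has $z(F_u)\ge3D$ and at least $3D$ neighbors. Fix a representation $\lambda$ of $z$.

The $F$-edges of an alternating cycle have disjoint labels, so there are at most $|U|/2$ of them. If $D\le\ell^2$, any cycle of any $M\oplus M^*$ with $\lambda_M>0$ therefore suffices. Assume $D>\ell^2$.

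*Sampling paths.* Suppose that $M$ meets $F_u$. Delete the edges of $F$ from $M\oplus M^*$, and let $P(u,M)$ be the component containing the vertex of $u$. This is an alternating path that begins and ends with edges of $M^*$. Its other endpoint is incident to an $F$-edge of $M$, whose label specifies a terminal $u'$ at that endpoint. We call $u$ and $u'$ the *ends* of the path. For a fixed $M$, an edge of $M^*$ lies in $P(u,M)$ for at most two terminals $u$.

Include each terminal in a set $R$ independently with probability $p=\ell^2/D$. For each $u\in R$, independently choose a matching $M$ that meets $F_u$, with probability $\lambda_M/z(F_u)$, and set $P_u=P(u,M)$. With positive probability, the following three properties all hold.

1. *$|R|\le2p|U|=|U|/(\alpha D)$.* By Markov's inequality, this fails with probability at most $1/2$.
2. *Every terminal has more than $\ell^2$ neighbors in $R$.* The expected number is at least $3\ell^2$. By a Chernoff bound and $\ell\ge3$, the failure probability is at most $2d\,e^{-3\ell^2/8}<1/4$.
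3. *Every edge of $M^*$ lies in $P_u$ for at most $\ell$ terminals $u\in R$.* This count is a sum of independent indicators, with mean at most $2p\,\nu(z,F)/(3D)\le1$. The failure probability is at most $d/(\ell+1)!\le1/4$.

Fix such an outcome. For $R'\subseteq R$, the *ends of $R'$* are the ends of the paths $P_u$ with $u\in R'$. Let $K(R')$ be the union of these paths, together with all $F$-edges that have $z_e>0$ and are labelled by two ends of $R'$. The edges of $M^*$ in $K(R')$ form a perfect matching of it. An alternating cycle in $K(R')$ has at most $|R'|$ edges of $F$, and so satisfies the lemma. Suppose, for a contradiction, that no $K(R')$ has such a cycle.

*Halving.* For $j=0,\dots,\ell$, we construct a nonempty set $R_j\subseteq R$ with $|R_j|\le2^{-j}|R|$, such that each end of $R_j$ has more than $\ell^2-j\ell$ neighbors in $R_j$. Take $R_0=R$.

Given $R_j$ with $j<\ell$, Kotzig's theorem provides a bridge $e\in M^*$ of $K(R_j)$. Let $Y_1,Y_2$ be the components of $K(R_j)-e$ that contain the endpoints of $e$. Let $R^i$ be the set of $u\in R_j$ for which $P_u$ lies in $Y_i$.

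Consider an end $v$ of $R_j$ placed in $Y_i$. All its neighbors $u\in R_j$ are placed in $Y_i$, since the edge labelled $uv$ belongs to $K(R_j)-e$. For all but at most $\ell$ of them, $P_u$ avoids $e$. Hence $v$ has more than $\ell^2-(j+1)\ell\ge0$ neighbors in $R^i$.

A path through $e$ has one end in each $Y_i$, so $R^1$ and $R^2$ are both nonempty. They are disjoint, and we take the smaller as $R_{j+1}$. In the end, $1\le|R_\ell|\le2d/2^\ell<1$, a contradiction. ∎

**Proof of Theorem 6.1.** Define the *density* of a configuration as $\psi:=(\omega(U)+D^2)/|U|$. We claim that every configuration satisfies
$$\nu(z,F)\ge\alpha D\min\{\psi-4D,\ D\}.\tag{7}$$
The proof is by induction on
$$2\big(|V(G)|+|U|+|\mathrm{supp}(z)|\big)+\mathbf 1[\text{there is no tight set}].$$
We may assume that $\psi>4D$ and $\nu(z,F)<\alpha D^2$, since otherwise (7) is immediate. Then $\omega(U)>3D|U|$, which implies $|U|-1>6D$. When we delete terminals, we also remove the edges that they label from $F$, though not from $G$. This cannot increase $\nu$.

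*Case 1: some terminal has degree at most $4D$.* Delete it. The density does not decrease, and induction applies.

*Case 2: some tight set holds at most $D$ terminals.* Contract it, and place its terminals at the new vertex. No pair loses weight, so (7) follows by induction and Lemma 6.2.

*Case 3: some tight set $X$ splits $U$ into parts $U_1,U_2$, both of size above $D$.* Each matching in a representation has exactly one edge in $\partial X$. The pairs split by $X$ therefore have total weight at most $z(F\cap\partial X)\le\nu(z,F)<D^2$. Thus
$$\omega(U)+D^2\le(\omega(U_1)+D^2)+(\omega(U_2)+D^2),$$
and one of the parts has density at least $\psi$. Delete the other part and apply induction.

*Case 4: all degrees exceed $4D$, and there is no tight set.* Let $C$ be the cycle from Lemma 6.3, and let $z'=z-\sigma\mathbf 1_{C\setminus M^*}$. For every $\sigma$, this vector satisfies (F1), and satisfies (F2) for singletons and their complements. The remaining inequalities (F2) are strict for $z$. Hence the largest $\sigma$ for which $z'$ is a flow is positive. For this $\sigma$, either the support has shrunk or a tight set has appeared, so induction applies to $z'$.

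If $C$ avoids $F$, the density is unchanged and $\nu(z,F)\ge\nu(z',F)$. Otherwise, adding $M^*\oplus C$ with weight $\sigma$ to a representation of $z'$ gives $\nu(z,F)\ge\nu(z',F)+\sigma$. The density drops by at most $\sigma|C\cap F|/|U|\le\sigma/(\alpha D)$, so the right side of (7) drops by at most $\sigma$. This proves (7).

To obtain the theorem, assume $F\ne\emptyset$ and set $D=|F|/(5q)$. If $D<1$, then $\nu(z,F)\ge1\ge\alpha D^2$. Otherwise, place one terminal at each of the $q$ vertices. Since $F$ has no parallel edges, this is a configuration, and its density is at least $5D$. In both cases, $\nu(z,F)\ge\alpha D^2=|F|^2/(50\ell^2q^2)$. ∎

## 7 Discussion

We determined, up to logarithms, the best high-confidence guarantee for PAC matching in terms of the gaps of the optimal arms. We did not determine the sample complexity at constant confidence, where our bounds can differ by a factor of $d$. We also do not know whether the factor $\sqrt k$ in the light version can be removed while keeping a nearly linear number of oracle calls.

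## References

- Ben-David, N., and Sabato, S. 2022. A fast algorithm for PAC combinatorial pure exploration. *AAAI*. arXiv:2112.04197.
- Cao, T., and Krishnamurthy, A. 2019. Disagreement-based combinatorial pure exploration: Sample complexity bounds and an efficient algorithm. *COLT*.
- Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. 2017. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
- Chen, S., Lin, T., King, I., Lyu, M. R., and Chen, W. 2014. Combinatorial pure exploration of multi-armed bandits. *NeurIPS*.
- Degenne, R., and Koolen, W. M. 2019. Pure exploration with multiple correct answers. *NeurIPS*.
- Huang, H., Ma, J., Shapira, A., Sudakov, B., and Yuster, R. 2013. Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. *Combinatorics, Probability and Computing* 22.
- Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. 2020. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*.
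- Kaufmann, E., Cappé, O., and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Kim, J., Vojnović, M., and Oh, M. 2025. Oracle-efficient combinatorial semi-bandits. *NeurIPS*.
- Lovász, L., and Plummer, M. D. 1986. *Matching Theory*. North-Holland.
- Schrijver, A. 1983. Short proofs on the matching polyhedron. *Journal of Combinatorial Theory, Series B* 34.
- Svensson, O., and Tarnawski, J. 2017. The matching problem in general graphs is in quasi-NC. *FOCS*.
- Tzeng, R.-C., Wang, P.-A., Proutiere, A., and Lu, C.-J. 2023. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. *NeurIPS*.

## Appendix A: Proofs of Theorem 5.1 and Lemma 5.5

**Lemma A.1.** *The event $\mathcal E$ has probability at least $1-2^{-T}\delta$.*

**Proof.** Draw all rewards in advance. Let $X_{e,t}$ be the error of the average of the first $N_t$ rewards of $e$, and let $Y_e=\max_t(N_tX_{e,t}^2-A)_+$. By Hoeffding's inequality, for $y\ge0$,
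$$\Pr[Y_e>y]\le2(T+1)\exp(-2(A+y))\le\exp(-2y)/n.$$
Integrating gives $\mathbb E[\exp(Y_e)]\le1+1/n$. The variables $Y_e$ are independent, so
$$\Pr\Big[\sum_eY_e>L\Big]\le\exp(1-L)\le2^{-T}\delta.$$
For every $t$ and $\theta$, we have
$$|X_{e,t}|\le\sqrt{A/N_t}+\sqrt{Y_e/N_t}\le\sqrt{A/N_t}+\frac{L}{\theta N_t}+\frac{\theta Y_e}{L}.$$
When $\sum_eY_e\le L$, summing over $S$ gives (3). ∎

**Proof of Theorem 5.1 and Lemma 5.5.** Assume $\mathcal E$. We prove the claims on $\mathrm{Acc}$ and on the gaps by induction over rounds. They hold in the first round, where $\mathrm{Acc}=\emptyset$ and all gaps are at most $2$.

Suppose that round $\theta$ reaches line 4. For a perfect matching $M\supseteq\mathrm{Acc}$, write $r(M)=\hat\mu(\hat M)-\hat\mu(M)\ge0$. Since the condition in line 3 was not met, $2b(M\oplus\hat M)\le r(M)+\theta$. By (3),
$$\tfrac12r(M)-\tfrac32\theta\ \le\ \mu(\hat M)-\mu(M)\ \le\ \tfrac32r(M)+\tfrac32\theta.\tag{8}$$
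Taking $M=M^*$ gives $\mathrm{loss}(\hat M)\le3\theta/2$. In the last round this is below $\epsilon$. Once the induction is complete, Theorem 5.1 thus follows from Lemma A.1.

If $e$ is accepted, then by (8), every $M\supseteq\mathrm{Acc}$ that avoids $e$ is strictly worse than $\hat M$. Hence $e\in M^*$.

Conversely, suppose that $e\in M^*\setminus\mathrm{Acc}$ has $\Delta(e)>15\theta/2$. Then $e\in\hat M$, and every $M\supseteq\mathrm{Acc}$ that avoids $e$ has $\mu(\hat M)-\mu(M)>6\theta$. By (8), $r(M)>3\theta$, so $e$ is accepted. The remaining gaps are at most $15$ times the next accuracy, which completes the induction.

Finally, consider a refinement, and let $g=w(\widetilde M)-w(\hat M)$, so that $\theta<g\le2b(S)$. By (3),
$$g\ge w(M^*)-w(\hat M)\ge\mathrm{loss}(\hat M)-\theta.$$
Since $\hat\mu(\hat M)-\hat\mu(\widetilde M)=2b(S)-g$, another use of (3) gives
$$\mathrm{loss}(\widetilde M)\le\mathrm{loss}(\hat M)+(2b(S)-g)+b(S)+\theta\le3b(S)+2\theta.$$
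Therefore $\mathrm{loss}(\hat M)+\mathrm{loss}(\widetilde M)+2\theta\le5b(S)+5\theta\le15\,b(S)$. ∎
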